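# A Lusin-Type Strong Duality Theorem via the Quasirelative Interior for Closed Convex Problems with Pointwise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Boţ, Csetnek and Moldovan requires a Slater point relative to the quasirelative interior of the ordering cone. It also requires a condition on the conic extension, which involves the unknown optimal value and cannot be omitted. We consider pointwise constraints, such as those given by the positive cone of $L^p$, and closed convex data on a weakly compactly generated (for instance, separable or reflexive) Banach space. For such problems with finite optimal value, we prove that the condition on the conic extension holds automatically once a suitable set of constraints of arbitrarily small measure is left undualized. The remaining constraints have a bounded Lagrange multiplier, which obeys an explicit and optimal estimate. Examples show that the exceptional set, the closedness and the restriction on the space cannot be dropped.

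**Key Words.** Lagrange duality, quasirelative interior, pointwise constraints, separation theorems, capacitability.

## 1. Introduction

For $1\le p<\infty$ the positive cone of an infinite-dimensional space $L^p$ has no interior points, so Slater's theorem does not apply to pointwise inequality constraints in this space. The quasirelative interior of Borwein and Lewis (Ref. 1) provides a natural substitute for Slater's condition, namely strict feasibility almost everywhere. This substitute does not yield Lagrange multipliers. Boţ, Csetnek and Moldovan (Theorem 4.1 in Ref. 2) obtain strong duality from three hypotheses: the ordering cone spans a dense subspace, there is a quasirelative Slater point, and the closed cone generated by the conic extension of the problem is not a linear subspace.

This theorem has been extended to locally convex spaces and general perturbation schemes (Refs. 3–4), carried over to nonconvex problems (Ref. 5), and refined further in Ref. 6. These extensions keep a form of the third hypothesis. They have to, since it is necessary for strong duality. For the same reason, checking it amounts to proving that a multiplier exists. Recent closedness-type characterizations for conic linear problems can be found in Ref. 7.

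We determine what the first two hypotheses give without the third. Suppose that the constraints are indexed by a probability space $(\Omega,\mu)$, that the data are closed and convex on a weakly compactly generated Banach space, and that the optimal value is finite. We show that for every $\varepsilon>0$ there is a set $A$ with $\mu(\Omega\setminus A)<\varepsilon$ such that strong duality holds when the constraints on $A$ are dualized and the others are kept in the geometric constraint set. The primal problem is unchanged. The multipliers are restrictions of one measurable function $\varphi$, and
$$\varphi\cdot e\le \frac{f(\bar x)-v(\mathrm P)}{\varepsilon}\quad\text{on }A,$$
where $\bar x$ is the Slater point and $e$ is its slack. As in Lusin's theorem, one cannot take $\varepsilon=0$. Indeed, that case is equivalent to the third hypothesis of Ref. 2.

The closest earlier result known to us concerns constraint functions bounded by multiples of $e$. For these the conclusion follows from Slater's theorem in $L^\infty$ and the Yosida–Hewitt decomposition (Ref. 8), a method used, for instance, by Rockafellar and Wets (Ref. 9). It needs no closedness, but it does not reach unbounded constraint functions, for which the quasirelative interior was designed. For them the conclusion can even be false, with continuous linear data on a nonseparable Banach space. To the best of our knowledge, the positive result in the unbounded case is new.

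The proof combines two known techniques. The first is to take almost everywhere limits of dual variables by Komlós' theorem (Ref. 10), as in utility maximization (Ref. 11), discarding small sets as in the biting lemma (Ref. 12). The second is Choquet's capacitability argument (Ref. 13), used for other duality problems in Refs. 14–15. Our main observation is that an arbitrarily small exceptional set makes the existence of a multiplier stable under increasing unions, which is the property Choquet's argument needs.

Section 2 contains the underlying separation theorem. In Section 3 we recall the known duality results and show why they stop short of our conclusion. Section 4 contains the main theorem, its consequences and examples on its sharpness.

## 2. Preliminaries

For a convex subset $D$ of a normed space $Y$ we write $\operatorname{cone}D=\bigcup_{t\ge0}tD$. A point $y\in D$ belongs to the *quasirelative interior* $\operatorname{qri}D$ if $\operatorname{cl}\operatorname{cone}(D-y)$ is a linear subspace, and to the *quasi interior* $\operatorname{qi}D$ if this set equals $Y$. The dual cone of a convex cone $C$ is denoted by $C^*$.

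Throughout the paper, $(\Omega,\mu)$ is a probability space and $C_0\subsetneq\mathbb R^d$ is a closed convex cone with nonempty interior. The basic case is $d=1$, $C_0=\mathbb R_+$. We put $L=L^1(\mu;\mathbb R^d)$ and $L_+=\{z\in L: z(\omega)\in C_0\text{ a.e.}\}$, and we write $z\le z'$ if $z'-z\in L_+$. The phrase "$z\le z'$ off $A$" means that $z'(\omega)-z(\omega)\in C_0$ for a.e. $\omega\notin A$. Subsets of $\Omega$ are measurable and integrals are taken with respect to $\mu$.

We call $e\in L$ *strictly positive* if $e(\omega)\in\operatorname{int}C_0$ a.e. In this case $\delta(\omega):=\operatorname{dist}(e(\omega),\mathbb R^d\setminus C_0)>0$ a.e., and
$$\xi\cdot e(\omega)\ge\delta(\omega)|\xi|,\qquad\forall \xi\in C_0^*.\tag{1}$$

A Banach space is *weakly compactly generated* (WCG) if it contains an absolutely convex weakly compact set with dense linear hull. Separable spaces, reflexive spaces and $L$ are WCG, and so are finite products of WCG spaces.

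**Definition 2.1.** A set $Z\subseteq\mathbb R\times L$ is *representable* if $Z=U(\Gamma)$, where $U$ is a bounded linear operator from a WCG space $V$ into $\mathbb R\times L$, and $\Gamma$ is the union of an increasing sequence of closed convex subsets of $V$.

Representable sets are convex, but need not be closed. Closed convex subsets of $\mathbb R\times L$ are representable. Taking products shows that the sum of two representable sets is representable.

The next lemma is the standard argument behind the weak $K$-analyticity of WCG spaces (Ref. 16). We denote by $B_V$ the closed unit ball of $V$.

**Lemma 2.1.** *Let $W$ be a weakly compact subset of a Banach space $V$. Let $(F_n)$ be a decreasing sequence of nonempty closed convex sets with $F_n\subseteq m_nW+n^{-1}B_V$ for some $m_n\in\mathbb N$. Then $\bigcap_nF_n$ is nonempty and weakly compact.*

**Proof.** The weak$^*$ closures of the sets $F_n$ in $V^{**}$ are compact, decreasing and contained in $m_nW+n^{-1}B_{V^{**}}$. Their intersection is therefore nonempty and weak$^*$ compact. Its points have distance zero from $V$, so they lie in $V$. Since each $F_n$ is weakly closed, this intersection equals $\bigcap_nF_n$. $\square$

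**Definition 2.2.** A measurable function $\varphi:\Omega\to C_0^*$ is a *Lusin multiplier* of $Z\subseteq\mathbb R\times L$ if, for every $\varepsilon>0$, there is a set $A$ with $\mu(\Omega\setminus A)<\varepsilon$ such that $\varphi$ is bounded on $A$ and
$$r+\int_A\varphi\cdot z\ge0\quad\text{for all }(r,z)\in Z\text{ with }z\le0\text{ off }A.\tag{2}$$

Property (2) passes to every subset $A'$ of $A$. Indeed, if $z\le0$ off $A'$, then $z\le0$ off $A$ and $\int_{A\setminus A'}\varphi\cdot z\le0$.

**Lemma 2.2.** *Let $e\in L$ be strictly positive and let $Z_1\subseteq Z_2\subseteq\dots$ be subsets of $\mathbb R\times L$. Suppose that each $Z_j$ has a Lusin multiplier $\varphi_j$ with $\int\varphi_j\cdot e\le k_j$, where $k_j\to k\in\mathbb R$. Then $\bigcup_jZ_j$ has a Lusin multiplier $\varphi$ with $\int\varphi\cdot e\le k$.*

**Proof.** By (1), the sequence $(\delta\varphi_j)$ is bounded in $L$. Komlós' theorem (Ref. 10) states that a bounded sequence in $L^1$ has a subsequence all of whose further subsequences have a.e. convergent arithmetic means. We apply it to each coordinate. Passing to a subsequence does not change $\bigcup_jZ_j$, so we may assume that
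$$\psi_n:=\frac1n(\varphi_1+\dots+\varphi_n)\to\varphi\quad\text{a.e.}$$
The limit can be taken with values in $C_0^*$, and Fatou's lemma gives $\int\varphi\cdot e\le k$.

Fix $\varepsilon>0$. By Egorov's theorem there is a set $A_0$ with $\mu(\Omega\setminus A_0)<\varepsilon/2$ on which $\varphi$ is bounded and $\psi_n\to\varphi$ uniformly. For $j\ge1$ choose $A_j$ as in Definition 2.2 for $Z_j$ and $\varphi_j$, with $\mu(\Omega\setminus A_j)<2^{-j-1}\varepsilon$. Put $A=\bigcap_{j\ge0}A_j$, so that $\mu(\Omega\setminus A)<\varepsilon$.

Let $(r,z)\in\bigcup_jZ_j$ with $z\le0$ off $A$. The numbers $r+\int_A\varphi_j\cdot z$ are finite. They are nonnegative for all large $j$, because $A\subseteq A_j$. Their arithmetic means $r+\int_A\psi_n\cdot z$ converge to $r+\int_A\varphi\cdot z$, since $z\in L$ and the convergence on $A$ is uniform. This limit is therefore nonnegative. $\square$

We can now prove the separation theorem.

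**Theorem 2.1.** *Let $Z\subseteq\mathbb R\times L$ be representable, with $Z+\mathbb R_+\times\{0\}=Z$. Let $e\in L$ be strictly positive and $k\ge0$. Suppose that*
$$r+kt\ge0\quad\text{whenever }(r,z)\in Z,\ t\ge0\text{ and }z\le te.\tag{3}$$
*Then $Z$ has a Lusin multiplier $\varphi$ with $\int\varphi\cdot e\le k$.*

**Proof.** Write $Z=U(\Gamma)$ and $\Gamma=\bigcup_m\Gamma_m\subseteq V$ as in Definition 2.1. Let $W\subseteq V$ be absolutely convex and weakly compact, with dense linear hull.

Fix $\eta>0$. Call a set $F\subseteq\Gamma$ *good* if $U(F)+(\eta,0)$ has a Lusin multiplier $\varphi$ with $\int\varphi\cdot e\le k+\eta$, and *bad* otherwise. The empty set is good. By Lemma 2.2, the union of an increasing sequence of good sets is good. We claim that $\Gamma$ is good, and assume the contrary.

*Step 1: a decreasing sequence of bad sets.* One of the sets $\Gamma_m$ is bad; call it $F_0$. For each $n\ge1$, the sets $mW+n^{-1}B_V$, $m\in\mathbb N$, are closed and convex, and they increase to $V$. Hence we can choose $m_n$ inductively so that
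$$F_n:=F_{n-1}\cap(m_nW+n^{-1}B_V)$$
is bad. The sets $F_n$ are nonempty, closed and convex. By Lemma 2.1, $K:=\bigcap_nF_n$ is a nonempty weakly compact convex subset of $\Gamma$.

*Step 2: separation on $K$.* Consider the convex set
$$N=\{(r,z):\ \exists\,t\ge0\text{ such that }z\le te\text{ and }r+(k+\eta)t\le-\eta\}.$$
It is closed, because $k+\eta>0$ keeps the numbers $t$ bounded along a convergent sequence in $N$. By (3) it does not meet the weakly compact convex set $U(K)$. So there is $(\theta,\varphi)\in\mathbb R\times L^\infty(\mu;\mathbb R^d)$ with
$$\min_{(r,z)\in U(K)}\Big(\theta r+\int\varphi\cdot z\Big)>\sup_{(r,z)\in N}\Big(\theta r+\int\varphi\cdot z\Big).$$
We have $N=(-\eta,0)+\mathbb R_+(-k-\eta,e)-\mathbb R_+\times L_+$. Finiteness of the supremum thus gives
$$\theta\ge0,\qquad\varphi(\omega)\in C_0^*\ \text{a.e.},\qquad\int\varphi\cdot e\le\theta(k+\eta),$$
and the supremum equals $-\theta\eta$. If $\theta=0$, then $\varphi=0$ by (1), which contradicts the strict inequality. So we may take $\theta=1$, and then
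$$r+\eta+\int\varphi\cdot z>0,\qquad\forall(r,z)\in U(K).\tag{4}$$

*Step 3: return to the sets $F_n$.* Let $F_n'$ be the set of those $u\in F_n$ for which $(r,z)=Uu$ satisfies $r+\eta+\int\varphi\cdot z\le0$. These sets are closed, convex and decreasing. If all of them were nonempty, Lemma 2.1 would provide a common point. This point would lie in $K$, contrary to (4). Hence some $F_n'$ is empty. Then $\varphi$ is a Lusin multiplier of $U(F_n)+(\eta,0)$, with $A=\Omega$, and so $F_n$ is good. This contradiction proves the claim.

Finally, we use the claim with $\eta=1/j$ and apply Lemma 2.2 to the increasing sets $Z+(1/j,0)$. We obtain a Lusin multiplier $\varphi$ of their union with $\int\varphi\cdot e\le k$. If $A$ is a corresponding set, $(r,z)\in Z$ and $z\le0$ off $A$, then $r+1/j+\int_A\varphi\cdot z\ge0$ for every $j$. This gives (2). $\square$

## 3. Revisiting the Known Strong Duality Results

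### 3.1. The Problem with Cone Constraints

Let $S$ be a nonempty subset of a real linear space $X$, let $C$ be a convex cone in a real normed space $Y$, and let $f:S\to\mathbb R$, $g:S\to Y$. We consider
$$(\mathrm P)\qquad\inf\{f(x):x\in S,\ g(x)\in-C\}$$
and its Lagrange dual
$$(\mathrm{D_L})\qquad\sup_{\lambda\in C^*}\ \inf_{x\in S}\,[f(x)+\langle\lambda,g(x)\rangle].$$
Optimal values are denoted by $v(\cdot)$, and **we assume from now on that $v(\mathrm P)\in\mathbb R$**. Strong duality means that the two values agree and the dual problem has an optimal solution. The conic extension of (P) is
$$\mathcal E=(v(\mathrm P),0)-(f,g)(S)-\mathbb R_+\times C.$$
The pair $(f,g)$ is called convex-like if $\mathcal E$ is convex.

Theorem 4.1 in Ref. 2 states that strong duality holds if $(f,g)$ is convex-like and the following conditions are satisfied:

(Q1) $\operatorname{cl}(C-C)=Y$;

(Q2) there is $\bar x\in S$ with $g(\bar x)\in-\operatorname{qri}C$;

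(Q3) $(0,0)\notin\operatorname{qri}\operatorname{co}(\mathcal E\cup\{(0,0)\})$, that is, $\operatorname{cl}\operatorname{cone}\mathcal E$ is not a linear subspace.

In Ref. 4, conditions (Q1) and (Q2) are relaxed to $0\in\operatorname{qi}(g(S)+C)$, and (Q3) is shown to be necessary in that setting. The reason is short. Under strong duality, a dual solution $\lambda$ satisfies $r+\langle\lambda,y\rangle\le0$ on $\mathcal E$. Thus $(1,0)\notin\operatorname{cl}\operatorname{cone}\mathcal E$, whereas $(-1,0)\in\operatorname{cone}\mathcal E$. Consequently, a theorem based on (Q1) and (Q2) alone has to modify the dual problem.

### 3.2. The Problem with Pointwise Constraints

We express the pointwise nature of the constraints as follows.

(A1) There is a bounded linear operator $J:Y\to L$ such that $C=J^{-1}(L_+)$ and $J(Y)+L_+$ is dense in $L$.

The main example is $Y=L^p(\nu;\mathbb R^d)$, with $\nu$ $\sigma$-finite, $1\le p\le\infty$, and $C$ the cone of $C_0$-valued functions. Here $J$ is the inclusion and $\mu=w\nu$, where $w>0$ is a bounded probability density. This covers $\ell^p_+$ and $L^p_+$, as well as pointwise second-order cone and semidefinite constraints.

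Condition (A1) also holds for every closed cone $C\ne Y$ satisfying (Q1) in a separable space $Y$. One chooses unit functionals $\xi_n\in C^*$ which determine $C$, and puts $\Omega=\mathbb N$, $\mu(\{n\})=2^{-n}$ and $Jy=(\langle\xi_n,y\rangle)_n$. The density requirement follows from the Hahn–Banach theorem, since by (Q1) no nontrivial nonnegative combination of the $\xi_n$ vanishes.

Assume (A1) and write $G=J\circ g$. For $A\subseteq\Omega$ put
$$S_A=\{x\in S:\ G(x)\le0\text{ off }A\}.$$
Every feasible point lies in $S_A$, so replacing $S$ by $S_A$ does not change (P). The Lagrange dual becomes
$$(\mathrm D_A)\qquad\sup_{\lambda\in C^*}\ \inf_{x\in S_A}\,[f(x)+\langle\lambda,g(x)\rangle].$$
We have $v(\mathrm{D_L})\le v(\mathrm D_A)\le v(\mathrm P)$, and $(\mathrm D_\Omega)$ is $(\mathrm{D_L})$.

In all examples below, $\Omega=(0,1)$ carries the Lebesgue measure, $d=1$, $C_0=\mathbb R_+$, and $J$ is the inclusion. The first one is a continuous analogue of Example 3.2 in Ref. 2.

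**Example 3.1.** Let $X=S=Y=L^2$, $f(x)=\int x$ and $g(x)(\omega)=-\omega x(\omega)$. Then $v(\mathrm P)=0$, and (Q1) and (Q2) hold with $\bar x=1$. The Lagrangian $\int(1-\omega\lambda)x$ is bounded below only for $\lambda=1/\omega$, which is not in $L^2$. Hence $v(\mathrm{D_L})=-\infty$. For $A=(\varepsilon,1)$, however, $\lambda=1_A/\omega$ solves $(\mathrm D_A)$ with value $0$, and every solution equals $1/\omega$ on $A$.

This behavior has a classical explanation when $d=1$, $C_0=\mathbb R_+$, $e=-G(\bar x)>0$ a.e., and $G(x)/e\in L^\infty$ for all $x\in S$. For convex-like data, Slater's theorem in $L^\infty$ then gives a positive finitely additive multiplier. By Ref. 8, it is the sum of a density and of a part carried by sets of arbitrarily small measure. One places such a set, together with the set where the density divided by $e$ is large, in $\Omega\setminus A$, and obtains strong duality for $(\mathrm D_A)$.

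Without the boundedness of $G(x)/e$, convexity is no longer enough.

**Example 3.2.** (a) Let $Y=L^2$ and $I=\{h\in L^2_+:\|h\|_2\le1,\ h\notin L^\infty\}$. Let $X=\ell^1(I)$, let $S$ be its positive cone, and put
$$f(x)=-\sum_{h\in I}x_h,\qquad g(x)=\sum_{h\in I}x_hh-1.$$
The set $S$ is closed and convex, and $f$ and $g$ are continuous and affine. If $x\in S\setminus\{0\}$, then $g(x)$ is unbounded above. So $0$ is the only feasible point and $v(\mathrm P)=0$. Conditions (Q1) and (Q2) hold with $\bar x=0$.

Let $\mu(A)>0$ and $\lambda\in L^2_+$. Choose $h\in I$ vanishing off $A$ with $\langle\lambda,h\rangle<1$. For $s\ge0$, the point with $x_h=s$ and all other coordinates zero belongs to $S_A$. Its Lagrangian value $-s+s\langle\lambda,h\rangle-\langle\lambda,1\rangle$ tends to $-\infty$ as $s\to\infty$. Thus $v(\mathrm D_A)=-\infty$ for every set $A$ of positive measure.

(b) The same happens in the separable Hilbert space $X=\mathbb R\times L^2$ if $S$ is not closed. Take $Y=L^2$, $f(r,y)=r$, $g(r,y)=y$, and the convex set
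$$S=\{(r,y):\ y\ge-1,\text{ and }r\ge0\text{ or }y\notin L^\infty\}.$$
Here $v(\mathrm P)=0$, and (Q2) holds with $\bar x=(0,-1)$. With $h$ as above, $(r,h-1)\in S_A$ for every $r\in\mathbb R$. Again $v(\mathrm D_A)=-\infty$ whenever $\mu(A)>0$.

## 4. A Strong Duality Theorem without the Condition on the Conic Extension

In view of Example 3.2, we impose the following assumption on the data.

(A2) The set $M=\{(r,z)\in\mathbb R\times L:\ f(x)\le r\text{ and }G(x)\le z\text{ for some }x\in S\}$ is representable.

A pair $(r,y)$ belongs to $(f,g)(S)+\mathbb R_+\times C$ if and only if $(r,Jy)\in M$. Hence (A2) implies that $(f,g)$ is convex-like. The assumption does not involve $v(\mathrm P)$, and it holds in the usual situations.

**Lemma 4.1.** *Assume* (A1). *Then* (A2) *holds in each of the following cases:*

(a) *$X$ is a WCG Banach space, $S$ is closed and convex, $f$ is convex and lower semicontinuous, and $g$ is $C$-convex and continuous;*

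(b) *$X$ and $Y$ are WCG Banach spaces, and $\{(x,r,y):x\in S,\ f(x)\le r,\ g(x)\in y-C\}$ is closed and convex;*

(c) *$Y$ is a WCG Banach space and $\mathcal E$ is closed and convex;*

(d) *$X$ is a dual Banach space, $S$ is convex and weak$^*$ closed, and $f$ and all the functions $\langle\lambda,g(\cdot)\rangle$, $\lambda\in C^*$, are convex and weak$^*$ lower semicontinuous.*

**Proof.** In case (a), $M$ is the projection of the closed convex set $\{(x,r,z):x\in S,\ f(x)\le r,\ G(x)\le z\}$ in $X\times\mathbb R\times L$.

In cases (b) and (c), $(f,g)(S)+\mathbb R_+\times C$ is a continuous linear image of a closed convex subset of a WCG space. The set $M$ is obtained from it by applying $(r,y)\mapsto(r,Jy)$ and adding $\{0\}\times L_+$.

In case (d), let $M_m$ be defined like $M$, with $S\cap mB_X$ in place of $S$. The inequality $G(x)\le z$ means that $\int\psi\cdot G(x)\le\int\psi\cdot z$ for all bounded measurable $\psi:\Omega\to C_0^*$. Hence $M_m$ is convex, and it is closed by the weak$^*$ compactness of $S\cap mB_X$. The sets $M_m$ increase to $M$. $\square$

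The next lemma extracts all that we need from the hypotheses of Ref. 2.

**Lemma 4.2.** *Assume* (A1), (A2), (Q1) *and* (Q2). *Put $e=-G(\bar x)$ and $k=f(\bar x)-v(\mathrm P)\ge0$. Then $e$ is strictly positive, and*
$$f(x)+kt\ge v(\mathrm P)\quad\text{whenever }x\in S,\ t\ge0\text{ and }G(x)\le te.\tag{5}$$

**Proof.** By (Q2), $\operatorname{cl}\operatorname{cone}(C+g(\bar x))$ is a linear subspace. It contains $C$, so it equals $Y$ by (Q1).

Put $K(\omega)=\operatorname{cl}\operatorname{cone}(C_0-e(\omega))$. The functions $z\in L$ with $z(\omega)\in K(\omega)$ a.e. form a closed convex cone. This cone contains $L_+$ and $J(C+g(\bar x))$, hence also $J(Y)+L_+$. By (A1) it is the whole of $L$. In particular, for a fixed $u\in\operatorname{int}C_0$ we have $-u\in K(\omega)$ a.e.

If $e(\omega)$ is a boundary point of $C_0$, there is $\xi\in C_0^*\setminus\{0\}$ with $\xi\cdot e(\omega)=0$. Then $\xi$ is nonnegative on $K(\omega)$, while $\xi\cdot(-u)<0$. So this happens only on a null set, and $e$ is strictly positive.

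Now let $x$ and $t$ be as in (5). The points $(f(x),te)$ and $(f(\bar x),-e)$ lie in the convex set $M$. Therefore
$$\Big(\frac{f(x)+tf(\bar x)}{1+t},\,0\Big)\in M.$$
The first coordinate is thus at least $v(\mathrm P)$, which is (5). $\square$

Condition (5) concerns a single direction of perturbation. It has an exact dual description, which needs no Slater point.

**Proposition 4.1.** *Assume* (A1) *and* (A2). *Let $e\in L$ be strictly positive and $k\ge0$. Then* (5) *holds if and only if there is a measurable function $\varphi:\Omega\to C_0^*$ with $\int\varphi\cdot e\le k$ and the following property. For every $\varepsilon>0$ there is a set $A$ with $\mu(\Omega\setminus A)<\varepsilon$ such that $\varphi$ is bounded on $A$ and*
$$f(x)+\int_A\varphi\cdot G(x)+t\Big(k-\int_A\varphi\cdot e\Big)\ge v(\mathrm P)\tag{6}$$
*for all $x\in S$ and $t\ge0$ with $G(x)\le te$ off $A$.*

**Proof.** Assume (5), and consider the representable set
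$$Z=M-(v(\mathrm P),0)+\mathbb R_+(k,-e).$$
It satisfies $Z+\mathbb R_+\times\{0\}=Z$. If $(r,z)\in Z$, there are $x\in S$ and $s\ge0$ with $r\ge f(x)-v(\mathrm P)+ks$ and $z\ge G(x)-se$. If also $z\le te$ with $t\ge0$, then $G(x)\le(s+t)e$, and (5) gives $r+kt\ge0$. Thus Theorem 2.1 applies. Inequality (2) at the point $(f(x)-v(\mathrm P)+kt,\ G(x)-te)\in Z$ is (6).

Conversely, if $G(x)\le te$ on all of $\Omega$, then $\int_A\varphi\cdot(G(x)-te)\le0$. Hence (6) implies (5). $\square$

The following theorem is our main result.

**Theorem 4.1.** *Assume* (A1), (A2) *and $v(\mathrm P)\in\mathbb R$. Suppose that $\operatorname{cl}(C-C)=Y$ and that $g(\bar x)\in-\operatorname{qri}C$ for some $\bar x\in S$. Put $e=-G(\bar x)$ and $k=f(\bar x)-v(\mathrm P)$. Then there is a measurable function $\varphi:\Omega\to C_0^*$ with $\int\varphi\cdot e\le k$ such that, for every $\varepsilon>0$, some set $A$ with $\mu(\Omega\setminus A)<\varepsilon$ has the following properties:*

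(a) *$\varphi$ is bounded on $A$, and $\varphi\cdot e\le k/\varepsilon$ a.e. on $A$;*

(b) *$v(\mathrm P)=v(\mathrm D_A)$, and the functional $\lambda_A\in C^*$ given by $\langle\lambda_A,y\rangle=\int_A\varphi\cdot Jy$ is an optimal solution of $(\mathrm D_A)$;*

(c) *inequality* (6) *holds for all $x\in S$ and $t\ge0$ with $G(x)\le te$ off $A$.*

**Proof.** Lemma 4.2 and Proposition 4.1 provide $\varphi$. Fix $\varepsilon>0$ and let $H=\{\varphi\cdot e>k/\varepsilon\}$. Then $\mu(H)<\varepsilon$. For $k>0$ this is the strict form of Markov's inequality, and for $k=0$ the set $H$ is null.

Choose $A'$ as in Proposition 4.1 with $\mu(\Omega\setminus A')<\varepsilon-\mu(H)$, and put $A=A'\setminus H$. Then $\mu(\Omega\setminus A)<\varepsilon$ and (a) holds. Inequality (6) is an instance of (2), so it passes from $A'$ to its subset $A$. This proves (c).

The functional $\lambda_A$ is continuous because $\varphi$ is bounded on $A$, and it is nonnegative on $C$. Taking $t=0$ in (6), we obtain
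$$f(x)+\langle\lambda_A,g(x)\rangle\ge v(\mathrm P),\qquad\forall x\in S_A.$$
Together with $v(\mathrm D_A)\le v(\mathrm P)$, this proves (b). $\square$

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, let $\varphi$ and $A$ be as in its conclusion.*

(a) *With $S_A$ in place of $S$, all hypotheses of Theorem 4.1 in Ref. 2 are satisfied, including* (Q3).

(b) *If $x_0$ is an optimal solution of* (P), *then $\varphi\cdot G(x_0)=0$ a.e. on $\Omega$.*

**Proof.** (a) Let $x_1,x_2\in S_A$. Any convex combination of $(f,g)(x_1)$ and $(f,g)(x_2)$ dominates $(f,g)(x)$ for some $x\in S$, and this $x$ necessarily lies in $S_A$. So $(f,g)$ is convex-like on $S_A$. Moreover, $\bar x\in S_A$. Condition (Q3) follows from strong duality, as recalled in Section 3.1.

(b) We have $v(\mathrm P)\le f(x_0)+\int_A\varphi\cdot G(x_0)$, where $f(x_0)=v(\mathrm P)$ and the integrand is nonpositive. So the integrand vanishes a.e. on $A$. Now let $\varepsilon\to0$. $\square$

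If the points of $S$ can be cut off on small sets, then $\varphi$ is a multiplier for all constraints at once. In the next statement, the integral of a function whose positive part is not integrable is taken to be $+\infty$.

**Corollary 4.2.** *In addition to the hypotheses of Theorem 4.1, suppose the following. For every $x\in S$ and every increasing sequence $(A_m)$ with $\mu(A_m)\to1$, there are $x_m\in S$ with $G(x_m)\le1_{A_m}G(x)$ and $\limsup_mf(x_m)\le f(x)$. Then*
$$v(\mathrm P)=\inf_{x\in S}\Big[f(x)+\int_\Omega\varphi\cdot G(x)\Big].$$

**Proof.** Let $A_j'$ be the set given by Theorem 4.1 for $\varepsilon=2^{-j}$, and put $A_m=\bigcap_{j\ge m}A_j'$. These sets increase, $\mu(A_m)\to1$, and (6) holds for each of them. For $x\in S$, the corresponding points $x_m$ lie in $S_{A_m}$. Therefore
$$v(\mathrm P)\le f(x_m)+\int_{A_m}\varphi\cdot G(x).$$
If the positive part of $\varphi\cdot G(x)$ is integrable, monotone convergence gives $v(\mathrm P)\le f(x)+\int_\Omega\varphi\cdot G(x)$. Otherwise this inequality is trivial. Feasible points give the reverse inequality for the infimum. $\square$

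**Remark 4.1.** (a) Under the hypotheses of Theorem 4.1, strong duality holds for $A=\Omega$ exactly when (Q3) holds (see Section 3.1). Thus, for problems satisfying (A1) and (A2), the theorem of Ref. 2 describes the case without exceptional set, and Theorem 4.1 also covers all the problems which violate (Q3). We claim nothing beyond Ref. 2 when (A1) or (A2) fails. Example 3.2 shows that neither the WCG assumption nor the closedness of $S$ can be removed from Lemma 4.1(a).

(b) For countable $\Omega$, strong duality for $(\mathrm D_A)$ follows from Slater's theorem by taking $A$ finite. If the functions $G(x)$ are continuous, the constraints off $A$ may imply all the others, and then only part (c) of Theorem 4.1 is informative. The new content lies in the case where $\mu$ is not purely atomic and the functions $G(x)$ are not bounded by multiples of $e$.

(c) Without the cut-off property, an exceptional set is needed even if arbitrary measurable multipliers are admitted. Take $X=S=\mathbb R$, $Y=L^2$, $f(x)=-x$ and $g(x)(\omega)=x-\omega$. Then $v(\mathrm P)=0$, and (Q2) holds with $\bar x=-1$. The formula of Corollary 4.2, used at $x=0$, would force $\varphi=0$. But $f$ is unbounded below on $S$.

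We close with two examples on the sharpness of Theorem 4.1. Both satisfy (A2) by Lemma 4.1(a). The first shows that the estimate in part (a) is optimal.

**Example 4.1.** Fix $\varepsilon\in(0,1)$. Let $X=S=Y=L^2$, $f(x)=-\varepsilon^{-1}\int_0^\varepsilon x$, $g(x)=x-1$ and $\bar x=0$. Then $v(\mathrm P)=-1$, $e=1$ and $k=1$. Elements of $S_A$ are unrestricted on $A$. So every $\lambda$ with a finite objective value in $(\mathrm D_A)$ equals $1/\varepsilon=k/\varepsilon$ a.e. on $A\cap(0,\varepsilon)$. This set has positive measure whenever $\mu(\Omega\setminus A)<\varepsilon$.

The second example shows that (Q2) cannot be relaxed to the condition $0\in\operatorname{qi}(g(S)+C)$ of Ref. 4. The two conditions serve equally well in the presence of (Q3), but not in its absence.

**Example 4.2.** Let $Y=L^1$, $X=L^2\times L^1$, $S=\{(x,u)\in X:\int u=0\}$, and
$$f(x,u)=\int x,\qquad g(x,u)(\omega)=x(\omega)^2+\omega u(\omega).$$
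A feasible point satisfies $\int x^2/\omega\le-\int u=0$, so $x=0$. Hence $v(\mathrm P)=0$.

The set $g(S)$ contains the subspace $\{\omega u:\int u=0\}$. If $\lambda\in L^\infty$ annihilates this subspace, then $\omega\lambda(\omega)$ is constant, and hence $\lambda=0$. So the subspace is dense in $L^1$, and $0\in\operatorname{qi}(g(S)+C)$.

Now let $\mu(A)>0$ and $\lambda\in L^\infty_+$. The point $(-s1_A,0)$ belongs to $S_A$. Its Lagrangian value $-s\mu(A)+s^2\int_A\lambda$ is negative for small $s>0$. Therefore strong duality fails for $(\mathrm D_A)$ for every set $A$ of positive measure.
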